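# Static Scheduling with Learned Predictions: The Cost of Exploration to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine must process $n$ jobs of each of $K$ types, whose sizes are exponential with unknown means. Earlier algorithms learn these means while running and approach the flow time of Follow-The-Perfect-Prediction (FTPP), which knows them. We determine the first two terms of the optimal excess flow time. A weighted Round-Robin algorithm, LCB-RR, has excess at most $\Gamma n(\log n-\frac32\log\log n)+O(n)$ on every instance, for an explicit constant $\Gamma$. This follows from a finite-time bound that holds uniformly in $K$ and in the means. We prove matching lower bounds for preemptive algorithms that perform well on all instances: the first term is optimal at every instance, and the whole expression is optimal up to $O(n)$ on local averages. For random means, LCB-RR is second-order optimal among all algorithms. We also find the exact first-order value of an untrusted external prediction.

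## 1 Introduction

An online algorithm $A$ is usually compared with the offline optimum through its competitive ratio,
$$\mathrm{CR}(A)=\mathbb E[C_A]/\mathbb E[C_{\rm OPT}].$$
When the input is random with unknown parameters, part of this ratio is the price of learning them. Think of a clerk facing two piles of $n$ files, who does not know which pile is quicker to process. Each slow file handled early delays about $n$ quick ones, while committing to the wrong pile causes about $n^2$ such delays. How many files should the clerk try before committing?

Richard, Sentenac, Odic, Molina and Perchet [18] studied this question for $K$ types of exponential jobs with means $\lambda_1\le\dots\le\lambda_K$. The cost is the flow time, that is, the sum of the completion times. Their main result (Proposition 5 of [18]) bounds the excess of their algorithm ETC-RR over FTPP by a quantity whose leading term has order
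$$n\sqrt{n\log n}\,\sum_{\ell}(K-\ell)^2\lambda_\ell .$$
The extended version of that work, by Merlis et al. [14], replaces $(K-\ell)^2$ by $K-\ell$. Both papers also contain gap-dependent upper bounds of order $n\log n$. Neither identifies the optimal constant or bounds from below the excess of preemptive learning algorithms.

**Contributions:** Let
$$\Gamma(\lambda)=\sum_{\lambda_\ell<\lambda_k}\frac{\lambda_k-\lambda_\ell}{\lambda_k/\lambda_\ell-1-\log(\lambda_k/\lambda_\ell)} .$$
Our main result, Proposition 5, is a finite-time bound for a new algorithm, LCB-RR. On each instance it gives
$$\mathbb E[C_{\text{LCB-RR}}]\le \mathbb E[C_{\rm FTPP}]+\Gamma(\lambda)\,n\left(\log n-\tfrac32\log\log n\right)+O(n).$$

Three lower bounds show that the result is sharp. No algorithm with excess $n^{1+o(1)}$ everywhere improves $\Gamma(\lambda)$ at any instance (Proposition 2). No algorithm with a comparable finite-time guarantee gains more than $O(n)$ on average over a box of instances (Proposition 3). For random means, no algorithm at all improves the first two terms of the expected excess (Proposition 4). For instance, with the uniform means used in the experiments of [18], the optimal excess is
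$$\frac{K(K-1)}6\,n\left(\log^2n-3\log n\log\log n+O(\log n)\right).$$

Finally, [18] asks whether external predictions can make exploration cheaper. For $\beta\in(0,1)$, a correct predicted order reduces $\Gamma$ to $\beta\Gamma$ if one accepts an excess $O(n^{2-\beta})$ when the prediction is wrong. This trade-off is optimal (Proposition 6).

## 2 Related work

**Scheduling problems.** Without information on sizes, Round-Robin has the optimal asymptotic competitive ratio, which is 2 [15]. With known exponential distributions, it is optimal to serve jobs by increasing mean [2]. Bayesian models with unknown exponential means appear in [5, 12], and unknown holding costs are studied in [9]. The closest works are [18] and [14]. The latter proves a worst-case lower bound of order $n^{3/2}$ for non-preemptive algorithms.

**Bandits and sequential tests.** Several ideas below come from this literature. Proposition 2 adapts the change of measure of Lai and Robbins [8], in the form given in [4]. Confidence levels that depend on the horizon and the sample size, and the $\log^2n$ Bayes risk, are due to Lai [7]. The coefficient $3/2$ is the limiting value in his conditions, and is suggested by the Gaussian stopping problem of Chernoff and Ray [3].

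A negative $\log\log n$ term appears in the bandit upper bound of [6], and [4] shows that its order is correct. Simultaneous worst-case and asymptotic guarantees appear in [13]. Our Lemma 1 is a version of Pollak's lower bound for open-ended tests [16], made uniform in the gap and valid for interrupted jobs. Lemma 4 uses the tangent method for boundary crossing [10].

Scheduling differs from bandits in two ways. Every type must eventually be exhausted, so all pairs of types contribute to the cost. Also, a single observation can take arbitrarily long.

**Learning-augmented scheduling algorithms.** Trade-offs between consistency and robustness for adversarial sizes are studied in [17, 20], and predicted orders in [11]. Proposition 6 gives such a trade-off for the cost of learning.

## 3 Setting and Notations

There are $n$ jobs of each type $k\in[K]$. Sizes are independent, and those of type $k$ are exponential with mean $\lambda_k>0$. Labels are not assumed sorted unless stated.

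An algorithm knows $n$, $K$ and the type of each job. It divides the unit capacity of the machine among unfinished jobs, using the past and an independent random seed. Preemption is free. Idling reveals nothing, so we assume that algorithms never idle. FTPP runs the types by increasing mean, and the *excess* of $A$ is
$$R_A(\lambda)=\mathbb E[C_A]-\mathbb E[C_{\rm FTPP}].$$

Let $\varphi(r)=r-1-\log r$. For $\lambda_\ell<\lambda_k$, put
$$\Delta_{\ell k}=\lambda_k-\lambda_\ell,\qquad u_{\ell k}=1-\lambda_\ell/\lambda_k,\qquad d_{\ell k}=\varphi(\lambda_k/\lambda_\ell).$$
Here $d_{\ell k}$ is a Kullback–Leibler divergence between exponential laws, and $\Gamma=\sum\Delta_{\ell k}/d_{\ell k}$. Finally, define
$$L(u)=\log(e^2+nu^2),\qquad G(u)=L(u)-\tfrac32\log L(u),$$
$$B_a(\lambda)=n\sum_{\lambda_\ell<\lambda_k}\frac{\Delta_{\ell k}}{d_{\ell k}}\big(G(u_{\ell k})+a\big),\qquad Q_n=\log^2n-3\log n\log\log n .$$

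## 4 The cost of not knowing the mean sizes

This section concerns arbitrary algorithms. We first express the excess exactly (Section 4.1), and then bound it from below (Section 4.2).

### 4.1 Inversions - Only the order of completions matters

Let $I_{k\ell}$ count the pairs formed by a job of type $k$ and a job of type $\ell$ in which the former finishes first.

**Proposition 1.** *Every algorithm satisfies $R_A(\lambda)=\sum_{\lambda_\ell<\lambda_k}\Delta_{\ell k}\,\mathbb E[I_{k\ell}]$.*

*Proof sketch (full proof in Appendix A).* By memorylessness, the expected delay that one job causes another is its mean size times the probability that it finishes first.

For non-preemptive algorithms this identity is in [14]. For preemptive ones, [14] gives an inequality with an extra term $(K-1)n\sum_k\lambda_k$, which its authors suspected to be unnecessary. Proposition 1 confirms this.

### 4.2 Lower bounds - Every pair of types must be told apart

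A fixed order has zero excess whenever it happens to be right. A lower bound at a given instance therefore needs an assumption about other instances.

**Proposition 2.** *Let $\beta\in(0,1]$. Suppose that algorithms $(A_n)$ satisfy $R_{A_n}(\lambda')\le n^{2-\beta+o(1)}$ for each fixed $\lambda'\in(0,\infty)^K$. Then for every $\lambda$,*
$$\liminf_{n\to\infty}\frac{R_{A_n}(\lambda)}{n\log n}\ge\beta\,\Gamma(\lambda).$$

*Proof sketch (full proof in Appendix B.1).* Before finishing many jobs of type $\ell$, the algorithm must rule out that a longer type $k$ is in fact slightly shorter. This takes about $\beta\log n/d_{\ell k}$ jobs of type $k$.

The next result identifies the second term.

**Proposition 3.** *Let $a\ge0$, and let $\mathcal B$ be a product of $K$ pairwise disjoint compact intervals of $(0,\infty)$ with nonempty interiors. There is $C=C(\mathcal B,a)$ such that, for all $n\ge3$, every algorithm with $R_A\le B_a$ on $(0,\infty)^K$ satisfies*
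$$\int_{\mathcal B}\Big|R_A(\lambda)-\Gamma(\lambda)\,n\big(\log n-\tfrac32\log\log n\big)\Big|\,d\lambda\le Cn .$$

*Proof sketch (full proof in Appendices B.2 and B.3).* Exploration saved at relative gap $\delta$ causes wrong commitments at gap $\delta/L(\delta)$. To stay below $B_a$, the algorithm must pay for these by saving more exploration at that smaller gap. Iterating shows that the initial saving is bounded.

With random means, no assumption on the algorithm is needed. Call a density $p$ *regular* if it vanishes outside a bounded interval of $[0,\infty)$, and is Lipschitz and bounded away from zero on that interval. Put $\kappa_p=\int\lambda^2p(\lambda)^2d\lambda$. The uniform density on $[0,1]$ has $\kappa_p=1/3$.

**Proposition 4.** *Let the means be i.i.d. with regular density $p$. For all $K\ge2$ and $n\ge3$, every algorithm, even one that knows $p$, satisfies*
$$\mathbb E_\lambda[R_A(\lambda)]\ge\binom K2\kappa_p\,n\,(Q_n-C_p\log n),$$
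*where $C_p$ depends only on $p$.*

*Proof sketch (full proof in Appendix B.4).* The inequality behind Proposition 3 is integrated over all gaps.

## 5 Learning Algorithms

We describe an algorithm that attains these bounds, and then a variant that uses a prediction.

### 5.1 Round-Robin on lower confidence bounds: LCB-RR

Define the nondecreasing weights
$$w_m=\inf_{0<u<1}\frac{G(u)-m\log(1-u)}{u},\qquad m\ge0. \tag{1}$$
Suppose that type $k$ has received total service $T_k$ and completed $m_k$ jobs. Its *index* is $T_k/w_{m_k}$.

The index is a lower confidence bound on $\lambda_k$. Indeed, the log-likelihood ratio of the mean $\theta/(1-u)$ against the mean $\theta$ is $uT_k/\theta+m_k\log(1-u)$. The index is the least $\theta$ for which this is at most $G(u)$ for every $u$.

**Algorithm 1** LCB-RR

1. **Input:** $n$ and $K$. Set $T_k=m_k=0$ for all $k$.
2. **while** some job is unfinished **do**
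3. &emsp;Let $\mathcal A$ be the set of unfinished types with the smallest index.
4. &emsp;Run the first unfinished job of each $k\in\mathcal A$, at rate $w_{m_k}/\sum_{j\in\mathcal A}w_{m_j}$, until a job finishes or another type attains the smallest index.
5. &emsp;Update all $T_k$ and $m_k$.
6. **end while**

The rates keep the indices in $\mathcal A$ equal. Between completions $\mathcal A$ can only grow, so there are finitely many iterations.

**Proposition 5 (main result).** *There is a universal constant $C_0$ such that, for all $n$, $K$ and $\lambda$,*
$$R_{\text{LCB-RR}}(\lambda)\le n\sum_{\lambda_\ell<\lambda_k}\Delta_{\ell k}\min\left\{n,\ \frac{G(u_{\ell k})+C_0}{d_{\ell k}}\right\}\le B_{C_0}(\lambda). \tag{2}$$
*In particular:*

*(i) For fixed $\lambda$, the excess is at most $\Gamma(\lambda)\,n(\log n-\frac32\log\log n)+O(n)$.*

*(ii) For i.i.d. means with regular density $p$ and $n\ge3$, the expected excess is at most $\binom K2\kappa_p\,n\,(Q_n+C_p\log n)$.*

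*(iii) If $\lambda_1\le\dots\le\lambda_K$, the excess is at most $Cn^{3/2}\sum_{\ell<K}(K-\ell)\lambda_\ell$, with $C$ universal.*

*Proof sketch (full proof in Appendix C.1).* The weights lie below each of the lines in (1). Choosing the line with $u=u_{\ell k}$ shows that on average at most $G(u_{\ell k})/d_{\ell k}$ jobs of type $k$ finish before its index passes $\lambda_\ell$. A ballot formula shows that the index of type $\ell$ ever exceeds $(1+\varepsilon)\lambda_\ell$ with probability $O(1/(n\varepsilon^2))$. Integrating this tail produces only the constant $C_0$.

### 5.2 Using a predicted order: LCB-RR($\beta$)

Suppose that an order of the types is predicted, and fix $\beta\in(0,1)$. Let $w'_m\le w_m$ be the weights (1) computed with $n^\beta$ in place of $n$. LCB-RR($\beta$) is Algorithm 1 in which the first unfinished type of the predicted order uses $w$, and all other types use $w'$.

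**Proposition 6.** *For every fixed $\lambda$ and every prediction, LCB-RR($\beta$) has excess $O(n^{2-\beta})$. If the prediction sorts the means in nondecreasing order, the excess is $(\beta+o(1))\Gamma(\lambda)\,n\log n$.*

*Proof sketch (full proof in Appendix C.2).* With a correct prediction, longer types are explored with the small weights while the shortest unfinished type is protected by the large ones. With any prediction, the small weights still limit the error probability to $O(n^{-\beta})$.

By Proposition 2, no algorithm with the first guarantee has a smaller constant in the second, even if its prediction contains the exact means.

### 5.3 Comparison with earlier algorithms

Part (iii) of Proposition 5 removes the logarithmic factor from the bounds for ETC-RR [18] and UCB-RR [14]. It also removes their additive multiple of $\mathbb E[C_{\rm OPT}]/n$, which grows without bound with $\lambda_K$.

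On a fixed instance, the analysis of ETC-RR in [18, Appendix C.2] assigns to a pair $\ell<k$ the coefficient $16(K-\ell)\lambda_\ell(\lambda_\ell+\lambda_k)/\Delta_{\ell k}$ in front of $n\log n$. The optimal coefficient is $\Delta_{\ell k}/d_{\ell k}\le2\lambda_\ell\lambda_k/\Delta_{\ell k}$. For $\lambda=(1,2)$, the two values are $48$ and $1/(1-\log2)\approx3.26$.

Since $\mathbb E[C_{\rm OPT}]=\Theta(n^2)$, the competitive ratio approaches that of FTPP at the optimal rate $\Theta(\log n/n)$ for fixed means that are not all equal. For regular random means the optimal rate is $\Theta(\log^2n/n)$.

## Conclusion

The cost of learning exponential job types is now known to second order. A single algorithm attains it without knowing the scale of the jobs or a prior. We have not optimized $C_0$ or run experiments. The second-order lower bounds concern averages over instances, whereas the first-order bound holds at each instance. The coefficient of the remaining $O(n)$ term is left open.

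## A Basic tools and proof of Proposition 1

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Counting processes.** Take a set of jobs with common mean $\theta$. At a stopping time, let $m$ be the number of them completed and $T$ the total service they have received. By memorylessness, the completion count has compensator $T/\theta$. This gives two standard facts [1].

- **(F1)** $\mathbb E[T/\theta-m]=0$ and $\mathbb E[(T/\theta-m)^2]=\mathbb E[m]$.
- **(F2)** If the mean is changed to $\theta'$, the likelihood ratio of the stopped history is $(\theta/\theta')^m\exp(T/\theta-T/\theta')$.

Optional stopping applies because $m$ is bounded and $T$ is at most the total size of the jobs.

**Elementary bounds.** For $r>1$ and $u=1-1/r$, the formula $\varphi(r)=\int_1^r(t-1)\,dt/t$ gives
$$\tfrac12ru^2\le\varphi(r)\le ru^2,\qquad\varphi(r)\le\tfrac12(r-1)^2,\qquad\text{so}\qquad\frac{\lambda_\ell}{u_{\ell k}}\le\frac{\Delta_{\ell k}}{d_{\ell k}}\le\frac{2\lambda_\ell}{u_{\ell k}}. \tag{3}$$
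We have $L\ge2$, $\log L\le L/e$ and $0\le uL'\le2$. Thus $uG'\le2-3/L\le L/3$, and
$$\tfrac49L\le G\le L,\qquad0\le uG'(u)\le\min\{2,\tfrac34G(u)\}. \tag{4}$$
Hence $G$ is nondecreasing and $G(2u)\le G(u)+\log4$. Also, $G(u)/u$ is decreasing, and it grows by a factor at least $2^{1/4}$ when $u$ is halved.

With $t=\log(n\delta^2)\ge0$, we have $G(\delta)=t-\frac32\log(2+t)+O(1)$. Integrating,
$$\int_{1/\sqrt n}^1G(\delta)\frac{d\delta}\delta=\frac{Q_n}4+O(\log n). \tag{5}$$

**Proof of Proposition 1.** Index all jobs by $i$, with means $\theta_i$ and completion times $t_i$. Almost surely these times are distinct. The time $t_j$ is the sum of the services received by all jobs up to $t_j$. Applying (F1) to each single job at time $t_j$ gives
$$\mathbb E[C_A]=\sum_i\theta_i+\sum_{i\ne j}\theta_i\,\mathbb P(t_i<t_j).$$
A pair with $\theta_i\le\theta_j$ contributes $\theta_i+(\theta_j-\theta_i)\mathbb P(t_j<t_i)$. Under FTPP it contributes $\theta_i$. Subtract and sum over pairs. ∎

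## B Lower bounds

### B.1 First order: Proof of Proposition 2

Fix a pair with $\lambda_\ell<\lambda_k$, and $\eta\in(0,1)$. Let $\mathbb P'$ be the law obtained by replacing $\lambda_k$ with some $\lambda'_k<\lambda_\ell$. Let $m$ count the completions of type $k$ at the $\lceil\eta n\rceil$-th completion of type $\ell$, and let $E=\{m\le n/2\}$.

On $E$ we have $I_{\ell k}\ge\eta n^2/2$. Proposition 1 and the hypothesis therefore give $\mathbb P'(E)\le n^{-\beta+o(1)}$. We always have $I_{k\ell}\ge(1-\eta)nm$, so in the same way $\mathbb P(E)\to1$.

By (F1) and (F2), the divergence between the stopped histories is $\varphi(\lambda_k/\lambda'_k)\mathbb E[m]$. The data-processing inequality gives
$$\varphi(\lambda_k/\lambda'_k)\,\mathbb E[m]\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge(\beta-o(1))\log n .$$
Hence $\liminf\mathbb E[I_{k\ell}]/(n\log n)\ge(1-\eta)\beta/\varphi(\lambda_k/\lambda'_k)$. Let $\eta\to0$ and $\lambda'_k\to\lambda_\ell$, and sum over pairs. ∎

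### B.2 Trading exploration against errors

For $s>0$, write $\varphi_s=\varphi(e^s)=e^s-1-s\ge s^2/2$. Fix $D\ge2$. A probability measure is *$\delta$-admissible* if it is supported on $[\delta,D\delta]$ and has density at most $D/\delta$. In this subsection constants depend only on $D$.

**Lemma 1.** *Fix an algorithm, a type $k$, the other means and $\theta>0$. Let $\mathbb P_s$ be the law when $\lambda_k=\theta e^s$, and let $m$ count the completions of type $k$ at a stopping time. Let $0<\delta\le D$, $\Lambda\ge1$ and $0<\varepsilon\le2\delta/\Lambda$, and let $J$ be an integer with $4\Lambda/\delta^2\le J\le n$. For every $\delta$-admissible $\nu$,*
$$\int\varphi_s\,\mathbb E_s[\min(m,J)]\,\nu(ds)+\frac{e^\Lambda}{\sqrt\Lambda}\,\mathbb P_{-\varepsilon}(m<J)\ge\Lambda-C .$$

**Proof.** Put $m_0=\Lambda/(2\varphi_{D\delta})$ and $m_1=\lceil4\Lambda/\delta^2\rceil$. Then $m_0<m_1\le J$, and both $m_0$ and $m_1$ lie between $c\Lambda/\delta^2$ and $C\Lambda/\delta^2$.

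Stop no later than the $m_1$-th completion of type $k$, and replace $J$ by $m_1$. Neither term on the left increases, so we may assume $m\le m_1=J$. Let $T$ be the service received by type $k$, divided by $\theta$.

By (F2), the likelihood ratio $Z_s=d\mathbb P_s/d\mathbb P_0$ satisfies
$$\log Z_s=\varphi_sm+V_s,\qquad V_s=(e^s-1)(e^{-s}T-m).$$
For $s\in[\delta,D\delta]$, (F1) gives $\mathbb E_s[V_s]=0$ and $\mathbb E_s[V_s^2]\le(e^s-1)^2m_1\le C\Lambda$.

If $m\ge m_0$, then $|V_s|\ge c(\Lambda/\delta)\,|T/m-e^s|$. Substituting $t=e^s-T/m$,
$$\int\frac{\sqrt\Lambda}{1+V_s^2/\Lambda}\,\nu(ds)\le\frac D\delta\int_{\mathbb R}\frac{\sqrt\Lambda\,dt}{1+c^2\Lambda t^2/\delta^2}\le C .$$
So for a small constant $c_1>0$, the random variables
$$q_s=\frac12+\frac{c_1\sqrt\Lambda}{1+V_s^2/\Lambda}\,\mathbf 1\{m\ge m_0\}$$
satisfy $\int q_s\,\nu(ds)\le1$ on every history. Consequently
$$\mathbb P_{-\varepsilon}(m<m_1)=\mathbb E_0[Z_{-\varepsilon}\mathbf 1\{m<m_1\}]\ge\int\mathbb E_s\Big[\frac{q_sZ_{-\varepsilon}}{Z_s}\mathbf 1\{m<m_1\}\Big]\nu(ds).$$
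The left side of the lemma is thus at least $\int\mathbb E_s[\Xi_s]\,\nu(ds)$, where
$$\Xi_s=\log Z_s+\frac{e^\Lambda q_sZ_{-\varepsilon}}{\sqrt\Lambda\,Z_s}\,\mathbf 1\{m<m_1\}.$$
It remains to prove that $\Xi_s\ge\Lambda-C-20V_s^2/\Lambda$ on every history.

If $|V_s|>\Lambda/4$, then $\Xi_s\ge-|V_s|\ge\Lambda-5|V_s|\ge\Lambda-20V_s^2/\Lambda$.

Suppose now that $|V_s|\le\Lambda/4$. Then $T-m=e^sV_s/(e^s-1)+(e^s-1)m\le C\Lambda/\delta$. Since $\varepsilon\le2\delta/\Lambda$,
$$\log Z_{-\varepsilon}=-(e^\varepsilon-1)(T-m)-\varphi_\varepsilon m\ge-C .$$
There are three cases.

- If $m=m_1$, then $\Xi_s\ge2\Lambda-\Lambda/4\ge\Lambda$.
- If $m<m_0$, then $-\Lambda/4\le\log Z_s\le3\Lambda/4$. So $\Xi_s\ge-\Lambda/4+ce^{\Lambda/4}/\sqrt\Lambda\ge\Lambda-C$.
- If $m_0\le m<m_1$, then $\Xi_s\ge\log Z_s+b/Z_s$ with $b=ce^\Lambda/(1+V_s^2/\Lambda)$. Since $\log z+b/z\ge\log b$ for all $z>0$, we get $\Xi_s\ge\Lambda-C-V_s^2/\Lambda$. ∎

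We next split the inversions of a pair of types into two disjoint parts. Put $J=\lceil n/\log n\rceil$, and fix all means except those of types $\ell$ and $k$. Consider the instance $(\lambda_\ell,\lambda_k)=(e^z,e^{z+s})$ with $s>0$.

Let $N_i$ count the completions of type $k$ at the $i$-th completion of type $\ell$. Let $N'_j$ count those of type $\ell$ at the $j$-th completion of type $k$. Define
$$x_{\ell k}(z,s)=\frac{\varphi_s}{n-J}\sum_{i>J}\mathbb E[\min(N_i,J)],\qquad y_{\ell k}(z,s)=\varphi_s\sum_{j>J}\mathbb P(N'_j<J).$$
The first measures exploration and the second wrong commitments. Define $x_{k\ell}$ and $y_{k\ell}$ by exchanging the roles of the two types.

The first $J$ completions of type $k$ create at least $\sum_{i>J}\min(N_i,J)$ inversions. Each later completion $j$ with $N'_j<J$ creates at least $n-J$ more. Therefore
$$\varphi_s\,\mathbb E[I_{k\ell}]\ge(n-J)\,(x_{\ell k}+y_{\ell k})(z,s). \tag{6}$$

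**Lemma 2.** *Let $n\ge n_0(D)$, $z\in\mathbb R$, $\log n/\sqrt n\le\delta\le D$ and $\delta/L(\delta)\le\varepsilon\le2\delta/L(\delta)$. For every $\delta$-admissible $\nu$,*
$$\int x_{\ell k}(z,s)\,\nu(ds)+\tfrac14\,y_{k\ell}(z-\varepsilon,\varepsilon)\ge G(\delta)-C .$$

**Proof.** Write $L=L(\delta)$ and $\Lambda=G(\delta)-5$. Since $n\delta^2\ge\log^2n$, for large $n$ we have
$$1\le L/4\le\Lambda\le L,\qquad4\Lambda/\delta^2\le J\le n/2,\qquad e^L\le2n\delta^2 .$$
Apply Lemma 1 with $\theta=\lambda_\ell=e^z$ at the $i$-th completion of type $\ell$, and average over $i>J$. The coefficient of $y_{k\ell}(z-\varepsilon,\varepsilon)$ in the result is
$$\frac{e^\Lambda}{\sqrt\Lambda\,(n-J)\varphi_\varepsilon}\le2e^{-5}n\delta^2L^{-3/2}\cdot\frac2{\sqrt L}\cdot\frac{4L^2}{n\delta^2}=16e^{-5}<\frac14 .\qquad∎$$

### B.3 Second order: Proof of Proposition 3

Constants now depend on $\mathcal B$ and $a$, and we may assume that $n$ is large. Take types $\ell,k$ such that the interval of $\ell$ lies to the left of that of $k$. Fix the other means in their intervals.

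Let $\mathcal Z$ be the range of $\log\lambda_\ell$, and let $\delta_0$ be its distance to the range of $\log\lambda_k$. For $z\in\mathcal Z$, let $\pi_z$ be the probability measure with density proportional to $(e^s-1)/\varphi_s$ on the range of $s=\log\lambda_k-z$. Choose $D\ge\max(2,\delta_0)$ so that every $\pi_z$ is $\delta_0$-admissible.

*Scales.* Put $\delta_{h+1}=\delta_h/L(\delta_h)$ and $h_*=\lceil\log_2\log n\rceil$. Then $\delta_1\le C/\log n$, $\delta_{h+1}\le\delta_h/2$, and
$$\delta_{h_*+1}\ge\delta_0(2\log n)^{-h_*-1}\ge\log n/\sqrt n .$$
For $1\le h\le h_*+1$, let $\nu_h$ be uniform on $[\delta_h,2\delta_h]$. Let $\mathcal Z_h$ be $\mathcal Z$ extended to the left by $2(\delta_1+\dots+\delta_h)\le4\delta_1$.

*Using the hypothesis.* Let $z\in\mathcal Z_h$ and $s\in[\delta_h,2\delta_h]$. Give the two types the means $e^z$ and $e^{z+s}$, in either order.

All other pairs of means remain separated, so they contribute at most $Cn\log n$ to $B_a$. For our pair, (3) gives $\Delta/d\ge e^z/s\ge c\log n$. Let $I$ be its number of inversions. Proposition 1 and $R_A\le B_a$ then give $\varphi_s\mathbb E[I]\le n(G(\delta_h)+C)$. Since $JG(\delta_h)\le Cn$, inequality (6) yields, in both orders,
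$$x(z,s)+y(z,s)\le G(\delta_h)+C. \tag{7}$$

*Iteration.* Let $Y_h$ be the larger, over the two orders, of $\int_{\mathcal Z_h}\int y(z,s)\,\nu_h(ds)\,dz$. For $h\le h_*$, apply Lemma 2 with $\delta=\delta_h$ and $\nu=\nu_h$, and integrate over $z\in\mathcal Z_h$ and $\varepsilon\sim\nu_{h+1}$. As $z-\varepsilon\in\mathcal Z_{h+1}$, in both orders
$$\int_{\mathcal Z_h}\!\int x(z,s)\,\nu_h(ds)\,dz\ge|\mathcal Z_h|\,(G(\delta_h)-C)-\tfrac14Y_{h+1}.$$
Together with (7), this gives $Y_h\le C+Y_{h+1}/4$, with $C$ independent of $h$. Also by (7), $Y_{h_*+1}\le C\log n$. Hence $Y_1\le C$.

*Conclusion.* Lemma 2 with $\delta=\delta_0$ and $\nu=\pi_z$ gives
$$\int x_{\ell k}(z,s)\,\pi_z(ds)\ge G(\delta_0)-C-\tfrac14\int y_{k\ell}(z-\varepsilon,\varepsilon)\,\nu_1(d\varepsilon).$$
Multiply by the bounded quantity $\int(\Delta_{\ell k}/d_{\ell k})\,ds$ and integrate over $\mathcal Z$. By (6) and $Y_1\le C$,
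$$\iint\Delta_{\ell k}\,\mathbb E[I_{k\ell}]\,ds\,dz\ge(n-J)\Big(G(\delta_0)\iint\frac{\Delta_{\ell k}}{d_{\ell k}}\,ds\,dz-C\Big).$$
Here $G(\delta_0)=\log n-\frac32\log\log n+O(1)$ and $JG(\delta_0)=O(n)$.

Let $F=R_A-\Gamma n(\log n-\frac32\log\log n)$. Integrating over the other means and summing over pairs gives $\int_{\mathcal B}F\ge-Cn$ in logarithmic coordinates. The hypothesis gives $F\le Cn$ on $\mathcal B$, so $\int_{\mathcal B}|F|\le Cn$. On $\mathcal B$, logarithmic and Lebesgue measure are comparable. ∎

### B.4 Random means: Proof of Proposition 4

Constants depend only on $p$, and $n$ may be assumed large. Fix a pair $\{\ell,k\}$ and condition on the other means. Let $f(z)=e^zp(e^z)$ be the density of a log-mean, and put
$$\omega(z,s)=f(z)f(z+s)\,\frac{e^z(e^s-1)}{\varphi_s}.$$
By (6), the expected contribution of the pair is at least $(n-J)\int(F_{\ell k}+F_{k\ell})(z)\,dz$, where
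$$F_{\ell k}(z)=\int_0^\infty\big[\omega(z,s)\,x_{\ell k}(z,s)+\omega(z-s,s)\,y_{k\ell}(z-s,s)\big]\,ds .$$

For $z$ in the interior of the support of $f$, let $\eta(z)$ be the minimum of a small constant $\eta_0$ and half the distance from $z$ to the boundary of the support. By regularity, for $0<s\le2\eta(z)$,
$$\min\{\omega(z,s),\omega(z-s,s)\}\ge2e^zf(z)^2\,\frac{1-C_1s}s .$$
We choose $\eta_0\le1/2$ so that $4C_1\eta_0\le1$.

Apply Lemma 2 with $D=2$, $\nu(ds)=ds/(s\log2)$ on $[\delta,2\delta]$, and $\varepsilon=\delta/L(\delta)$. Multiply by $(1-2C_1\delta)/\delta$ and integrate over $\delta\in[\log n/\sqrt n,\eta(z)]$.

By Fubini's theorem, the first term becomes at most $\int_0^{2\eta}x_{\ell k}(z,s)(1-C_1s)\,ds/s$. For the second, $d\log\varepsilon/d\log\delta\ge1-2/L(\delta)\ge1/2$ and $1-C_1\varepsilon\ge1/2$. It therefore becomes at most $\int_0^{2\eta}y_{k\ell}(z-s,s)(1-C_1s)\,ds/s$. Hence
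$$F_{\ell k}(z)\ge2e^zf(z)^2\int_{\log n/\sqrt n}^{\eta(z)}(1-2C_1\delta)(G(\delta)-C)\frac{d\delta}\delta .$$

Now $G\le C\log n$ on $(0,1]$, and the range $\delta\le\log n/\sqrt n$ contributes $O((\log\log n)^2)$ to (5). So
$$F_{\ell k}(z)\ge2e^zf(z)^2\Big(\frac{Q_n}4-C\Big(1+\log\frac1{\eta(z)}\Big)\log n\Big).$$
This also holds when $\eta(z)<\log n/\sqrt n$, because the right side is then negative for large $C$.

Finally, $\int e^zf(z)^2dz=\kappa_p$ and $\int e^zf(z)^2\log(1/\eta(z))\,dz<\infty$. The pair thus contributes at least $(n-J)\kappa_p(Q_n-C\log n)$. Since $JQ_n=O(n\log n)$, summing over pairs proves the claim. ∎

## C Learning algorithms

### C.1 Upper bound for LCB-RR: Proof of Proposition 5

Constants are universal, except in the proof of (ii). Let $S_i$ be the partial sums of independent exponential variables of mean one. Define
$$H(r)=\mathbb E\,\#\{j\le n:\ rS_i\le w_{i-1}\text{ for all }i\le j\},\qquad M=\max_{i\le n}\frac{S_i}{w_{i-1}} .$$
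The function $H$ is nonincreasing and at most $n$.

**Lemma 3.** *For $r>1$, $H(r)\le G(1-1/r)/\varphi(r)$.*

**Proof.** Run $n$ jobs of mean $r$ one after another. Stop when all are finished or when the service $T$ reaches $w_m$, where $m$ is the current number of completions. At that time $\mathbb E[m]=H(r)$ and $T\le w_m$. With $u=1-1/r$, (F1) and (1) give
$$(r-1)\,\mathbb E[m]=u\,\mathbb E[T]\le G(u)+\mathbb E[m]\log r .\qquad∎$$

**Lemma 4.** *For all $\varepsilon>0$, $\mathbb P(M>1+\varepsilon)\le C/(n\varepsilon^2)$.*

**Proof.** We use the Borel–Tanner hitting-time formula, a consequence of the ballot theorem [19]. If $\mathcal N$ is a Poisson process, $a,b>0$, and $\tau=\inf\{t:t=a+b\mathcal N(t)\}$, then
$$\mathbb P(\tau=a+bm)=\frac a{a+bm}\,\mathbb P(\mathcal N(a+bm)=m). \tag{8}$$

*Tangent lines.* For $m\ge1$, the expression in (1) tends to infinity at both ends of $(0,1)$. Let $u_m$ be a minimizer, and put
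$$a_m=G(u_m)/u_m,\qquad b_m=-\log(1-u_m)/u_m\ge1 .$$
Then $w_i\le a_m+b_mi$ for all $i$, with equality at $i=m$.

Write $u=u_m$ and $r=1/(1-u)$. The first-order condition reads $w_m=G'(u)+mr$. Combining it with $uw_m=G(u)+m\log r$ and (4),
$$m\varphi(r)=G(u)-uG'(u)\in[G(u)/4,\ G(u)].$$
By (3), $m\le2G(u)/u^2$ and $w_m\ge mr\ge G(u)/(4u^2)$. Thus
$$m\le2G(u_m)/u_m^2,\qquad a_m/w_m\le4u_m. \tag{9}$$
For $m=0$, put $u_0=1$ and $a_0=w_0=G(1)$. Then (9) still holds.

*First crossing at $m$.* Let $\mathcal N$ be the Poisson process with arrival times $S_i/(1+\varepsilon)$. Let $E_m$ be the event that $m$ is the least index with $S_{m+1}>(1+\varepsilon)w_m$. The event $\{M>1+\varepsilon\}$ is contained in $\bigcup_{m\ge0}E_m$.

On $E_m$ we have $\mathcal N(w_m)=m$, and $t<w_{\mathcal N(t)}$ for all $t<w_m$. For $m\ge1$, the hitting time in (8) with parameters $a_m,b_m$ therefore equals $w_m$. So
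$$\mathbb P(E_m)\le4u_m\,\mathbb P(\mathcal N(w_m)=m).$$
This is immediate for $m=0$.

Write $\mathrm{Poi}(t;m)=e^{-t}t^m/m!$. Stirling's bound gives $\mathrm{Poi}(t;m)\le(m+1)^{-1/2}$ for every $t\ge0$. Moreover,
$$\mathrm{Poi}((1+\varepsilon)w_m;m)\le e^{-\varepsilon(w_m-m)}\,\mathrm{Poi}(w_m;m),$$
$$\mathrm{Poi}(w_m;m)=e^{-G(u_m)}\,\mathrm{Poi}((1-u_m)w_m;m).$$
Since $w_m-m\ge a_m$, we obtain
$$\mathbb P(E_m)\le\frac{4u_m}{\sqrt{m+1}}\exp\big(-G(u_m)-\varepsilon G(u_m)/u_m\big).$$

*Summation.* For $h\ge0$, let $v=2^{-h}$ and $g_h=G(v)/v$. Consider the indices $m$ with $u_m\in(v/2,v]$. By (9) they satisfy $m\le8G(v)/v^2$, so the sum of $(m+1)^{-1/2}$ over them is at most $C\sqrt{G(v)}/v$. By (4), their total contribution is at most
$$C\sqrt{G(v)}\,e^{-G(v)}e^{-\varepsilon g_h}\le C\,\frac{L(v)^2}{nv^2}\,e^{-\varepsilon g_h}\le\frac Cn\,g_h^2e^{-\varepsilon g_h}.$$
Since $g_{h+1}\ge2^{1/4}g_h$, we have $\sum_h(\varepsilon g_h)^2e^{-\varepsilon g_h}\le C$. ∎

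**Proof of (2).** Fix $\lambda_\ell<\lambda_k$, and write $r=\lambda_k/\lambda_\ell$ and $u=1-1/r$. Let $\lambda_jS_i^j$ be the total size of the first $i$ jobs of type $j$, and let $M_j=\max_{i\le n}S^j_i/w_{i-1}$.

While type $\ell$ is unfinished, its index is at most $\lambda_\ell M_\ell$. Suppose that the $j$-th job of type $k$ finishes during this period. Just before each of its first $j$ completions, type $k$ had the smallest index. Hence $\lambda_kS_i^k/w_{i-1}\le\lambda_\ell M_\ell$ for all $i\le j$. Since $M_\ell$ is independent of the sizes of type $k$,
$$\mathbb E[I_{k\ell}]\le n\,\mathbb E[H(r/M)]. \tag{10}$$
By Proposition 1 and $H\le n$, it suffices to show that $\varphi(r)\,\mathbb E[H(r/M)]\le G(u)+C_0$.

If $u<1/(2\sqrt n)$, then $r\le2$ and $n\varphi(r)\le1/2$ by (3), so the claim holds. Assume that $u\ge1/(2\sqrt n)$.

Put $X=\max(M-1,0)$ and $y=1+X$. Integrating Lemma 4 gives $\mathbb E[X]\le C/\sqrt n$. When $X\le(r-1)/2$, the inequality $\log y\ge1-1/y$ and (3) give
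$$\varphi(r)-\varphi(r/y)\le\frac{(r-1)X}y,\qquad\varphi(r/y)\ge\frac{(r-y)^2}{2ry}\ge\frac{(r-1)^2}{8ry}.$$
Thus $\varphi(r)/\varphi(r/y)\le1+8X/u$. By Lemma 3, on this event $\varphi(r)H(r/M)\le G(u)(1+8X/u)$. Off this event we use $H\le n$. Therefore
$$\varphi(r)\,\mathbb E[H(r/M)]\le G(u)+\frac{C\,G(u)}{u\sqrt n}+n\varphi(r)\,\mathbb P\Big(X>\frac{r-1}2\Big).$$
The second term is bounded because $G(u)/u$ is decreasing and $u\ge1/(2\sqrt n)$. The third is bounded by Lemma 4 and $\varphi(r)\le(r-1)^2/2$. This proves (2).

**Proof of (i).** For fixed $u>0$, $G(u)=\log n-\frac32\log\log n+O(1)$.

**Proof of (ii).** With $\omega$ as in Appendix B.4, put
$$\bar\omega(s)=\int\omega(z,s)\,dz=\frac{e^s(e^s-1)}{\varphi_s}\int\lambda^2p(\lambda)p(\lambda e^s)\,d\lambda .$$
By regularity, $\bar\omega(s)=2\kappa_p/s+O(1)$ on $(0,1]$. By (3), $\int_1^\infty\bar\omega<\infty$. Since $1-e^{-s}\le\min(s,1)$, (2) bounds the expected contribution of each unordered pair by
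$$2n\int_0^\infty\bar\omega(s)\min\{n\varphi_s,\ G(\min(s,1))+C_0\}\,ds .$$
The range $s\le1/\sqrt n$ contributes $O(1)$ to the integral, and the range $s\ge1$ contributes $O(\log n)$. By (5), the remaining range contributes at most $\kappa_pQ_n/2+O(\log n)$.

**Proof of (iii).** If $u_{\ell k}<1/(2\sqrt n)$, then $n\Delta_{\ell k}\le\lambda_\ell\sqrt n$. Otherwise, by (3) and the monotonicity of $G(u)/u$,
$$\frac{\Delta_{\ell k}}{d_{\ell k}}\big(G(u_{\ell k})+C_0\big)\le2\lambda_\ell\,\frac{G(u_{\ell k})+C_0}{u_{\ell k}}\le C\lambda_\ell\sqrt n .$$
Substitute these bounds in (2) and sum over pairs. ∎

### C.2 Predicted orders: Proof of Proposition 6

Define $\tilde H$ and $\tilde M$ as $H$ and $M$, with $w'$ in place of $w$. The proofs of Lemmas 3 and 4 do not require the parameter inside $L$ to equal the number of jobs. For $r>1$ and $\varepsilon>0$ they give
$$\tilde H(r)\le\frac{\log(e^2+n^\beta)}{\varphi(r)},\qquad\mathbb P(\tilde M>1+\varepsilon)\le\frac C{n^\beta\varepsilon^2}.$$
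Fix $\lambda_\ell<\lambda_k$, and put $r=\lambda_k/\lambda_\ell$.

*Arbitrary prediction.* The index of $k$ is at least the one computed with $w$, and the index of $\ell$ is at most the one computed with $w'$. The argument for (10) gives
$$\mathbb E[I_{k\ell}]\le n\,\mathbb E[H(r/\tilde M)]\le nH(\sqrt r)+n^2\,\mathbb P(\tilde M>\sqrt r)=O(n^{2-\beta}).$$

*Correct prediction.* Label the types in the predicted order, so that $\ell<k$. While $\ell$ is unfinished, type $k$ uses $w'$. The first unfinished type is some $j\le\ell$, and it uses $w$. Its index is therefore at most $\lambda_\ell\max_{j\le\ell}M_j$, a quantity independent of the sizes of type $k$.

For $0<\varepsilon<r-1$, the same argument and a union bound give
$$\mathbb E[I_{k\ell}]\le n\,\tilde H\Big(\frac r{1+\varepsilon}\Big)+n^2\cdot\frac{CK}{n\varepsilon^2}.$$
Divide by $n\log n$, let $n\to\infty$, and then let $\varepsilon\to0$. By Proposition 1, the excess is at most $(\beta+o(1))\Gamma(\lambda)\,n\log n$. The reverse inequality is Proposition 2, whose hypothesis holds by the first part. ∎
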